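# An Additive Delay-Embedding Theorem for Dimension-Decomposed Learning of Deterministic Disturbances in Quadrotor SE(3) Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dimension-decomposed learning replaces a disturbance model with many inputs by several small networks, each reading one "slice" of the inputs. We determine when a sum of slices loses nothing. The disturbance is generated by an invertible Lipschitz system on a compact set of upper box dimension $d$, with countably many short periodic orbits, and the slices read disjoint sets of past sensor samples. Only the sizes $r_1,r_2$ of the two largest slices enter the threshold. If $r_1+r_2>2d$, then for almost every Lipschitz sensor, every continuous function of the hidden state is exactly a sum of two continuous functions, one of each slice. Thus the window in Takens' theorem can be cut in two, in any way, without being lengthened. If the system is a smooth diffeomorphism of a closed manifold and $r_1+r_2\le 2d$, uniform prediction fails for an open set of sensors, whatever the number of slices and neurons. Above the threshold, two networks trained offline on a sufficiently dense noise-free record give a quadrotor of known mass and inertia local exponential convergence to an arbitrarily small ball around a feasible reference, at fixed gains.**

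## I. Introduction

Shallow networks are cheap enough to run on a flight controller, but a grid of neurons grows exponentially with the number of inputs. Gao [1] proposed Dimension-Decomposed Learning (DiD-L), which assigns low-dimensional "slices" of the identification problem to separate networks. The companion paper [2] states its premise as a hypothesis: the mapping to be learned is sliceable. The paper [1] closes by asking whether more neurons suffice to shrink the residual tracking ball, and whether the decomposition extends to offline training. Two bodies of theory bear on these questions: delay embedding (e.g., [3]–[6]) and superposition (e.g., [7]–[11]).

Delay embedding says how many inputs a predictor needs. For a system on a $d$-dimensional set, more than $2d$ samples of a typical sensor determine the state [3], [4]. More than $d$ samples suffice if a null set of states is discarded [5], [6], but the predictor may then be discontinuous and has no worst-case guarantee. In both cases one function reads all the samples jointly.

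Superposition theory produces sums of low-dimensional functions [7]–[9]. Its scalar inner functions are specially constructed, and on domains of dimension at least two they cannot all be continuously differentiable [10]. Composing it with a delay embedding gives a two-layer network whose inner layer mixes all the samples [11]. It therefore does not say whether the samples of a smooth sensor can themselves be sliced.

In this paper, we find the threshold for such slicing. The architecture differs from that of [1] in two respects. The outputs of the slices are added, and their inputs are past disturbance samples instead of instantaneous tracking errors. The second change is needed for exact compensation by a fixed continuous model, because a continuous function of a vanishing error tends to a constant. The contributions are the following.

***(1)*** An additive delay-embedding theorem (***Proposition 1***) for invertible Lipschitz systems with countably many short periodic orbits. For almost every sensor, two slices with more than $2d$ inputs in total have these properties:

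- ***Exactness***: every continuous function of the state is a sum over the two slices, at every state.
- ***No Additional Samples***: the total input count is that of [3], [4], and one scalar sensor is enough.
- ***Bounded Summands***: the summands obey an explicit bound that depends only on $d$ and the input count.
- ***Regularity***: for analytic data the summands are Hölder continuous.

***(2)*** A matching converse on smooth closed manifolds (***Proposition 2***). If the two largest of any number of disjoint slices have at most $2d$ inputs together, prediction fails for an open set of sensors. For overlapping slices we prove failure when this count is strictly below $2d$.

***(3)*** Answers to both questions of [1] for this architecture, with exogenous disturbances and known mass and inertia. Above the threshold, offline training on a dense noise-free record gives local near-exponential stability on $\mathbf{SE}(3)$ (***Proposition 3***). At or below it, the ball of a sampled, fully actuated channel can have a floor that no number of neurons removes (***Proposition 4***).

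Convergence to a ball set by the learning error is familiar [13], [14], as are internal models with a continuous joint readout [15]. The new point in (3) is that a sliced readout can drive that error to zero.

Section II formulates the problem. Section III gives the controller and the propositions, and Section IV concludes. All proofs are in the Appendix.

## II. Problem Formulation

### A. Quadrotor Dynamics with a Deterministic Disturbance

We use the model of [1], [12]:

$$
\begin{aligned}
\dot x&=v, & \dot v&=-\tfrac{f}{m}Re_3+ge_3+\phi_x,\\
\dot R&=R[\Omega]_\times, & \dot\Omega&=J^{-1}(M-\Omega\times J\Omega)+\phi_R .
\end{aligned}\tag{1}
$$

The mass $m$ and inertia $J$ are known. The thrust $f$ and moment $M$ are unconstrained. The signal $\phi_x$ is $C^2$ and $\phi_R$ is continuous. Put $\Phi=(\phi_x,\dot\phi_x,\ddot\phi_x,\phi_R)\in\mathbb R^{12}$.

With sampling period $\tau$, the disturbance and the sensor readings $y_k\in\mathbb R^q$ come from a hidden state $w_k\in K$:

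$$
w_{k-1}=Tw_k,\qquad \Phi(k\tau+s)=U(w_k,s)\quad(0\le s\le\tau),\qquad y_k=h(w_k).\tag{2}
$$

Here $U$ is continuous and the *sensor* $h$ is Lipschitz. The controller holds the last $H$ readings, also at $t=0$. It does not know $K$, $T$, $U$ or $h$.

***Assumption 1:*** The set $K\subset\mathbb R^n$ is compact, with upper box dimension $d$. The map $T:K\to K$ is a Lipschitz bijection, and its points of period at most $H$ form a countable set.

For example, let $K$ be a compact invariant set of a smooth flow, possibly a strange attractor, with countably many equilibria. Let $T$ run the flow backward for time $\tau$. Assumption 1 then holds for small $\tau$, because the periods of nonconstant orbits are bounded below [16]. Two sensors are natural.

***Scenario 1: (Point Samples)*** $y_k$ consists of components of $(\phi_x,\phi_R)(k\tau)$, obtained from measured accelerations.

***Scenario 2: (Interval Averages)*** $y_k$ consists of their averages over $[k\tau,(k+1)\tau]$. Integrating (1) gives these from the states and the applied inputs.

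### B. Control Problem on SE(3)

Given a desired position $x_d(t)$ and a unit heading $b_{1d}(t)$, the tracking error is $z=(e_x,e_v,e_R,e_\Omega)$, where

$$
e_x=x-x_d,\quad e_v=v-\dot x_d,\quad e_R=\tfrac12(R_c^\top R-R^\top R_c)^\vee,\quad e_\Omega=\Omega-R^\top R_c\Omega_c .
$$

The commands $R_c,\Omega_c$ are specified in Section III-A.

***Assumption 2:*** The reference is feasible: $x_d\in C^4$ has bounded derivatives of orders two to four, $b_{1d}\in C^2$ has bounded first and second derivatives, and $\|(ge_3+\phi_x-\ddot x_d)\times b_{1d}\|$ is bounded away from zero.

The objective is the Near-Exponential Stability (NES) estimate of [1],

$$
\|z(t)\|\le\alpha\|z(0)\|e^{-\beta t}+\epsilon,\qquad t\ge0,\tag{3}
$$

for $\|z(0)\|\le\mathfrak d$ and initial attitude error below $90^\circ$. We require $\alpha,\beta,\mathfrak d$ and the feedback gains to stay fixed as $\epsilon\to0$.

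## III. Sliced Delay Mapping for Geometric Control on SE(3)

### A. Geometric Controller

Fix any positive gains $k_p,k_d,k_R,k_\Omega$. If $\Phi$ were known, the geometric controller [12] would be

$$
\begin{aligned}
F_d&=m(-k_pe_x-k_de_v+\ddot x_d-ge_3-\phi_x),\qquad f=-F_d\cdot Re_3,\\
M&=\Omega\times J\Omega+J\big(-k_Re_R-k_\Omega e_\Omega-[\Omega]_\times R^\top R_c\Omega_c+R^\top R_c\dot\Omega_c-\phi_R\big).
\end{aligned}\tag{4}
$$

Here $R_c=[b_{2c}\times b_{3c},\,b_{2c},\,b_{3c}]$, with $b_{3c}=-F_d/\|F_d\|$ and $b_{2c}$ the unit vector along $b_{3c}\times b_{1d}$, and $\Omega_c=(R_c^\top\dot R_c)^\vee$. All time derivatives are eliminated using (1) and the formula for $f$. This makes (4) a function of the state, the reference and $\Phi$.

The implemented controller evaluates this function at a forecast $\bar\Phi$ in place of $\Phi$. The error $z$ is always evaluated at the true $\Phi$.

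### B. Sliced Delay Mapping

***Notation 1:*** $\bullet^{[a]}$ is the $a$-th component of a vector, and $\|\cdot\|_\infty$ is the supremum norm.

*1) Slices:* A slice is a nonempty set of (channel, delay) pairs, $I_j\subset\{1,\dots,q\}\times\{1,\dots,H\}$. Unless stated otherwise, $I_1,\dots,I_N$ are disjoint. Their sizes are $r_1\ge r_2\ge\cdots\ge r_N$. Slice $j$ reads

$$
\pi_j(w)=\big(h^{[a]}(T^iw)\big)_{(a,i)\in I_j}\in\mathbb R^{r_j},
$$

so $\pi_j(w_k)$ consists of the stored readings $y^{[a]}_{k-i}$. If $N=1$, we put $r_2=0$ and let $\pi_2$ be the constant map to $\mathbb R^0$.

*2) Shallow Networks:* For $j=1,2$, fix a cube containing $\pi_j(K)$ in its interior. Let $\hbar_j(y)$ list the Gaussians $\exp(-\|y-c\|^2/2\delta^2)$ whose centers $c\in\delta^2\mathbb Z^{r_j}$ lie in that cube. There are $O(\delta^{-2r_1})$ neurons in total. The forecast is

$$
\bar\Phi(k\tau+s)=W_1(s)^\top\hbar_1(\pi_1(w_k))+W_2(s)^\top\hbar_2(\pi_2(w_k)),\qquad 0\le s<\tau .\tag{5}
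$$

*3) Offline Training:* The data are the exact readings and values of $\Phi$ along a finite segment of one orbit. For each $s$ and each output component, the weights minimize the largest error on this record. This is a linear program, and we take its minimizer of least norm. No rank condition is imposed on the regressors.

### C. Propositions

We use the notion of typicality from [4]. It preserves smoothness and analyticity of the sensor.

***Definition 1: (Almost Every Sensor)*** A property holds for almost every sensor if there is a degree such that, for each Lipschitz $h$, it holds for $h+p$ for Lebesgue-almost every polynomial map $p:\mathbb R^n\to\mathbb R^q$ of at most that degree.

***Proposition 1: (Additive Delay Embedding)*** Let Assumption 1 hold and let $r:=r_1+r_2>2d$. Put

$$
L=3+\left\lfloor \frac{4rd}{r-2d}\right\rfloor .
$$

For almost every sensor, with degree $rL$ in Definition 1, every continuous $u:K\to\mathbb R$ can be written as

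$$
u=G_1\circ\pi_1+G_2\circ\pi_2\quad\text{on }K,\tag{6}
$$

with $G_j:\mathbb R^{r_j}\to\mathbb R$ continuous and $\|G_j\|_\infty\le L\|u\|_\infty$.

If moreover $K$ is a real-analytic submanifold and $T,h,u$ are real-analytic, then (6) also has a solution that is Hölder continuous on compact sets.

For $N=1$, (6) is the injectivity statement of the delay embedding theorem. For $N\ge2$ it is stronger than injectivity, as the next result shows.

***Proposition 2: (Failure at and Below the Threshold)*** Let Assumption 1 hold, with $K$ a closed $C^\infty$ submanifold of dimension $d\ge1$ and $T$ a $C^\infty$ diffeomorphism. Fix any number $N$ of slices, and put

$$
E(h)=\inf_{G_1,\dots,G_N\ \mathrm{continuous}}\Big\|h^{[1]}-\sum_{j=1}^NG_j\circ\pi_j\Big\|_\infty .
$$

This is the least worst-case error in forecasting the next reading of channel 1.

(a) If $r_1+r_2\le2d$, there is a nonempty open set $\mathcal O\subset C^2(K,\mathbb R^q)$ of sensors, with components bounded by $5$, on which $E(h)\ge1/4$.

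(b) If the slices are allowed to overlap and $r_1+r_2<2d$, then $E(h)>0$ on a nonempty open subset of $C^\infty(K,\mathbb R^q)$.

***Remark 1:*** In the setting of Proposition 2, disjoint slices are therefore lossless for almost every sensor **if and only if $r_1+r_2>2d$**. One network needs $2d+1$ inputs. Two networks manage with $d+1$ and $d$ inputs. No number of disjoint slices with at most $d$ inputs each is enough. For instance, two-input slices suffice for a periodic gust but can fail for a gust with two incommensurate frequencies.

***Remark 2:*** The failure need not be a lack of information. If $\sum_jr_j>2d$, one joint network on the same inputs is exact for almost every sensor in $\mathcal O$.

***Proposition 3: (Local Near-Exponential Stability by Offline Training)*** Let Assumptions 1 and 2 hold and let $r_1+r_2>2d$. There are $\alpha,\beta,\mathfrak d>0$, independent of the networks, such that the following holds for almost every sensor.

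Let $\epsilon>0$. Take $\delta$ sufficiently small, and then train on a sufficiently long initial segment of a forward orbit that is dense in $K$. The controller (4) with the forecast (5) satisfies (3).

If $K,T,h,U$ are real-analytic, $O(\epsilon^{-A})$ neurons suffice, for some finite $A$ depending on the data.

***Proposition 4: (A Ball That More Neurons Cannot Shrink)*** In the setting of Proposition 2(a), let $h\in\mathcal O$ and let $(w_k)_{k\ge0}$ be dense in $K$. Consider a fully actuated channel

$$
\ddot e=-k_pe-k_d\dot e+\phi-\bar\phi,\tag{7}
$$

such as a translational axis of the ideal wrench-level dynamics in [1]. Let $y_k^{[1]}$ be the average of $\phi$, as in Scenario 2. Then every forecast $\bar\phi(k\tau+s)=\sum_jG_j(\pi_j(w_k),s)$ with continuous $G_j$ gives

$$
\limsup_{t\to\infty}\max\{|e|,|\dot e|\}\ \ge\ \frac{\tau}{4(2+2k_d+k_p\tau)} .
$$

***Proofs of Propositions:*** These are given in the Appendix.

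## IV. Conclusion

For smooth invertible disturbance generators on a closed $d$-manifold with countably many short periodic orbits, disjoint slicing of the sensor history reduces the largest network from $2d+1$ inputs to $d+1$, and in general no further. Above this threshold, adding neurons and training offline gives local NES at fixed gains. The results do not cover unknown mass and inertia, state-dependent disturbances, or the online error-fed law of [1].

Two questions remain: *(1) Can overlapping slices be lossless for almost every sensor when $r_1+r_2=2d$? (2) What is the best Hölder exponent in (6)?* Our exponent is not explicit, so we have not shown that two slices need fewer neurons than one joint network at equal accuracy.

## Appendix

### A. Chains of Coincidences

In Sections A and B, $r=r_1+r_2>2d$. Let $\Gamma$ be the bipartite multigraph on the disjoint union of $\mathbb R^{r_1}$ and $\mathbb R^{r_2}$ in which each $w\in K$ is an edge joining $\pi_1(w)$ to $\pi_2(w)$.

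A *chain* of length $\lambda$ is a sequence of distinct points $w^1,\dots,w^\lambda\in K$ in which consecutive points have, alternately, equal $\pi_1$ and equal $\pi_2$. Either may come first. The chain is *closed* if $\lambda$ is even and the alternation continues from $w^\lambda$ to $w^1$. Paths and cycles of $\Gamma$ give chains and closed chains.

***Lemma 1:*** For each Lipschitz $h$ and almost every $p$ of degree at most $rL$, the sensor $h+p$ has no closed chain and no chain of length $L$. Hence $\Gamma$ is a forest whose paths have fewer than $L$ edges.

***Proof of Lemma 1:*** It suffices to exclude chains of length $L$ and closed chains of length at most $L$.

*Step 1: Types.* Call an orbit of $T$ *free* unless it is periodic with period at most $H$. Suppose a chain meets $c$ free orbits. Its points on those orbits are nonnegative iterates of base points $\xi=(\xi_1,\dots,\xi_c)\in K^c$, one per orbit.

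The *type* of the chain records its length, its pattern of equalities, its points of period at most $H$, and which iterate of which base point each other point is. There are countably many types, so we fix one.

Let $X\subset K^c$ be the set of $\xi$ whose entries lie on distinct free orbits and for which the resulting points $w^k$ are distinct. The chain conditions are scalar equations

$$
(h+p)^{[a]}(T^iw^k)=(h+p)^{[a]}(T^iw^{k+1}),
$$

where $(a,i)$ runs over the slice linking $w^k$ to $w^{k+1}$. Write them together as $B_0(\xi)+B(\xi)p=0$. For bounded $p$, the left side is uniformly Lipschitz in $\xi$.

*Step 2: Rank.* We claim that $\operatorname{rank}B(\xi)>cd$ on $X$.

Call each pair $(a,T^iw^k)$ occurring in these equations a *site*. Every equation joins two different sites, since $T$ is injective. There are at most $rL$ sites, so $p$ can take arbitrary values at them. The rank is therefore the number of sites minus the number of connected components of the resulting graph on the sites. Each component has at least two sites, so the rank is at least half the number of sites.

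Call $w^k$ *interior* if it takes part in equalities of both kinds. An interior point on a free orbit supplies $r$ distinct sites, and different orbits supply different sites. Also, for one fixed $(a,i)\in I_1$, different interior points supply different sites.

In a closed chain all points are interior, so

$$
\operatorname{rank}B(\xi)\ge\max\{rc/2,\,1\}>cd .
$$

In a chain of length $L$ all but at most two points are interior, so

$$
\operatorname{rank}B(\xi)\ge\max\{r(c-2)/2,\ (L-2)/2\}.
$$

If $c(r-2d)>2r$, the first term exceeds $cd$. Otherwise $cd\le2rd/(r-2d)<(L-2)/2$. This proves the claim.

*Step 3: Covering.* This step follows [4]. Put $\varrho=\lfloor cd\rfloor+1$ and choose $\theta\in(cd,\varrho)$. For a positive integer $b$, let $X_b\subset X$ be the set where the $\varrho$-th singular value of $B(\xi)$ is at least $1/b$. By Step 2 these sets exhaust $X$.

Cover $X_b$ by $O(\eta^{-\theta})$ balls of radius $\eta$ centered in $X_b$. If $\|p\|\le b$ solves the equations somewhere in a ball, it solves them up to $O(\eta)$ at the center. The set of such $p$ has measure $O(\eta^\varrho)$. The total measure is $O(\eta^{\varrho-\theta})$, which tends to zero with $\eta$. Taking the union over $b$ and over types finishes the proof. ∎

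### B. From Chains to Sums

The next two lemmas apply to any compact $K$ in a Euclidean space and any continuous $\pi_1,\pi_2$ satisfying the conclusion of Lemma 1. The qualitative content of Lemma 2 is Sternfeld's criterion, and the peeling operation in Lemma 3 comes from the same theory [8], [9]. We give a shortest-path proof of Lemma 2 to obtain the bound.

***Lemma 2:*** Every continuous $u$ has a representation (6) with continuous $G_j$ and $\|G_j\|_\infty\le L\|u\|_\infty$.

***Proof of Lemma 2:*** Let $\|u\|_\infty\le1$. Each $w\in K$ gives an arc from $\pi_2(w)$ to $\pi_1(w)$ of value $u(w)$, and the reverse arc of value $-u(w)$. An *itinerary* is a finite sequence of arcs of alternating direction. Its *gaps* are the distances from the head of each arc to the tail of the next.

An itinerary with zero gaps is a walk in the forest $\Gamma$. Deleting backtracks preserves its total value and leaves a path, so that value is at least $-(L-1)$. By compactness there is $\eta>0$ such that every itinerary with at most $2L$ arcs and all gaps at most $\eta$ has total value at least $-L$.

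Put $\Lambda=2L/\eta$ and define

$$
\text{cost}=\text{total value}+\tfrac12(\text{number of arcs})+\Lambda\,(\text{sum of gaps}).
$$

An itinerary with $\lambda\le2L$ arcs costs at least $-L+\lambda/2$ if all its gaps are at most $\eta$, and at least $L$ otherwise. In particular, one with exactly $2L$ arcs has nonnegative cost. Cutting into blocks of $2L$ arcs shows that every itinerary costs at least $-L$.

For a vertex $y$ put

$$
P(y)=\min\Big\{0,\ \inf\big(\text{cost}+\Lambda\|\text{last head}-y\|\big)\Big\},
$$

where the infimum runs over itineraries ending in the space that contains $y$. Then $P$ is $\Lambda$-Lipschitz on each space, and $-L\le P\le0$.

Appending an arc to an itinerary, or using the arc alone, gives

$$
P(\text{head})\le P(\text{tail})+\text{value}+\tfrac12 .
$$

Applying this to both arcs of $w$ yields

$$
|u(w)-P(\pi_1(w))+P(\pi_2(w))|\le\tfrac12 .
$$

Thus $P+L/2$ on $\mathbb R^{r_1}$ and $-P-L/2$ on $\mathbb R^{r_2}$ are bounded by $L/2$ and represent $u$ up to error $1/2$. Repeat the construction on the remainder and sum the geometric series. ∎

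Call a set or map *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$. Compact analytic submanifolds and analytic maps on them are tame. So is everything defined from tame data by first-order formulas. We use these standard facts [17], [18]:

- **(F1)** For nonempty tame $Z$, $\dim(\overline Z\setminus Z)<\dim Z$.
- **(F2)** Tame maps do not raise dimension, and injective ones preserve it. The dimension of a finite union is the largest dimension of its members.
- **(F3)** A continuous tame function on a compact set extends to a continuous tame function on the ambient space.
- **(F4)** A continuous tame function on a Euclidean space is Hölder continuous on each compact set.

***Lemma 3:*** If $K,\pi_1,\pi_2$ and the continuous function $u$ are tame, then (6) has a continuous tame solution.

***Proof of Lemma 3:*** For $Z\subset K$, let $\sigma_jZ$ be the set of points of $Z$ that share their $\pi_j$-value with another point of $Z$. A point surviving $L$ alternating applications of $\sigma_1,\sigma_2$ would start a walk in $\Gamma$ with more than $L$ edges and no backtracking. So $L$ applications turn any set into the empty set.

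We need the same conclusion with closures inserted. Let $Z\subset Z'$ be tame, with $\dim(Z'\setminus Z)<b$. Then $\sigma_jZ\subset\sigma_jZ'$ and

$$
\dim(\sigma_jZ'\setminus\sigma_jZ)<b.\tag{8}
$$

Indeed, a point of this difference that lies in $Z$ is alone in its $\pi_j$-fiber within $Z$ and has a partner in $Z'\setminus Z$. So $\pi_j$ maps such points injectively into $\pi_j(Z'\setminus Z)$, and (F2) applies.

Put $Z_0=K$ and $Z_{i+1}=\overline{\sigma_{j(i)}Z_i}$, where $j(i)$ alternates between $1$ and $2$. Suppose $Z_i\ne\emptyset$ and let $b=\dim Z_i$. By (8) and (F1), the next $L$ sets differ in dimension less than $b$ from those obtained from $Z_i$ without closures. Hence $\dim Z_{i+L}<\dim Z_i$, and some $Z_i$ is empty.

Now work backward. Suppose (6) holds on $Z_{i+1}$ with continuous tame summands, and let $j=j(i)$. The remainder vanishes on $\sigma_jZ_i$, so it is constant on the $\pi_j$-fibers of $Z_i$. On $Z_i$ it therefore equals $G\circ\pi_j$ for a tame function $G$ on $\pi_j(Z_i)$, and $G$ is continuous because $Z_i$ is compact. Extend $G$ by (F3) and add it to $G_j$. Then (6) holds on $Z_i$. ∎

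***Proof of Proposition 1:*** Combine Lemmas 1 and 2. For analytic data use Lemma 3 and (F4). ∎

### C. Measures Invisible to Every Slice

We construct a finite signed measure $\mu$ on $K$ such that

$$
(\pi_j)_*\mu=0\ \text{ for all }j,\qquad\int h^{[1]}d\mu>0.\tag{9}
$$

Then $E(h)\ge\int h^{[1]}d\mu/|\mu|(K)$.

We may enlarge slices using additional dummy channels. Doing so can only decrease $E$, and discarding those channels maps open sets of sensors to open sets.

***1) Proof of Proposition 2(a):*** Put $\kappa=0$ if $N=1$, and $\kappa=2d-\max\{r_1,d\}$ otherwise. Then $r_2\le\kappa\le d$. After enlarging the slices,

$$
r_1=2d-\kappa,\qquad r_2=\cdots=r_N=\kappa .
$$

Fix a smooth $\chi\ge0$, compactly supported in $(-1,1)^\kappa$, whose integer translates sum to $1$. Then $\int\chi=1$. Let $Q=[-2,2]^\kappa$. Let $\mathcal X$ be the Banach space of $C^1$ functions on $\mathbb R^\kappa$ that are supported in $Q$ and have integral zero. Densities carry the norm $\|\nu\|=\|\nu\|_\infty+\|\nabla\nu\|_\infty$. Let $D$ be a large integer, depending only on $N$, $\kappa$ and $\chi$.

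*Step 1: A model sensor.* Use one label $*$, and labels $(j,b)$ with $2\le j\le N$, $b\in\mathbb Z^\kappa$ and $\|b\|_\infty\le2D$. If $N=1$, only $*$ occurs, and $\chi$ is a unit point mass.

For each label $\iota$, choose two closed coordinate boxes $V_\iota,V'_\iota\subset K$. Their coordinates are $(\zeta,\vartheta)$ and $(\zeta',\vartheta')$, ranging over $[-4,4]^\kappa\times[-1,1]^{d-\kappa}$. By Assumption 1 we can arrange that the images of all the boxes under $T^0,\dots,T^H$ are pairwise disjoint.

Since the slices are disjoint and use only positive delays, we can prescribe every $\pi_j$ and $h^{[1]}$ independently on every box. We prescribe:

- $\pi_1=(\zeta,\vartheta,0)$ on $V_\iota$, and $\pi_1=(\zeta',0,\vartheta')$ on $V'_\iota$.
- $\pi_j=(b+\zeta)/D$ on $V_{(j,b)}$.
- In all remaining cases with $i\ge2$, $\pi_i=\zeta$ on $V_\iota$ and $\pi_i=\zeta'$ on $V'_\iota$.
- $h^{[1]}=1$ on $V_*$, and $h^{[1]}=0$ on all other boxes.

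Extend these values to a smooth sensor $h_0$ with components bounded by $9/2$.

*Step 2: Nearby sensors.* For $h_0$, the equation $\pi_1(\zeta,\vartheta)=\pi_1(\zeta',\vartheta')$ is a nonsingular linear system in $(\vartheta,\zeta',\vartheta')$, with solution $(0,\zeta,0)$. For $h$ that is $C^2$-close to $h_0$, the implicit function theorem gives maps

$$
\gamma_\iota:[-3,3]^\kappa\to V_\iota,\qquad\gamma'_\iota:[-3,3]^\kappa\to V'_\iota,\qquad\pi_1\circ\gamma_\iota=\pi_1\circ\gamma'_\iota,\tag{10}
$$

both $C^2$-close to $\zeta\mapsto(\zeta,0)$. After reparametrizing each pair and restricting to $Q$, we may assume that

$$
\pi_j\circ\gamma_{(j,b)}(\zeta)=(b+\zeta)/D
$$

holds exactly.

Every other map $\psi=\pi_i\circ\gamma_\iota$ or $\psi=\pi_i\circ\gamma'_\iota$ with $i\ge2$ is $C^2$-close to the identity. It pushes a $C^1$ density $\rho$ supported in $[-1,1]^\kappa$ to the density $(\rho/\det\nabla\psi)\circ\psi^{-1}$, which is supported in $Q$. With $D$ fixed, choose the neighborhood $\mathcal O$ of $h_0$ so small that

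$$
\|\psi_*\rho\|\le2\|\rho\|,\qquad\|\psi_*\chi-\chi\|\le1/D,\qquad\|h-h_0\|_\infty\le1/12 .\tag{11}
$$

*Step 3: A contraction.* The mechanism is the smoothing of densities by expanding maps, as in [19]. For $\nu\in\mathcal X$ put

$$
\rho_b(\zeta)=D^{-\kappa}\chi(\zeta)\,\nu\big((b+\zeta)/D\big),\qquad c_b=\int\rho_b .
$$

The map $\zeta\mapsto(b+\zeta)/D$ pushes $\rho_b$ to $\chi(Dy-b)\nu(y)$. These images sum to $\nu$, so $\sum_bc_b=0$. Moreover,

$$
|c_b|\le D^{-\kappa}\|\nu\|,\qquad\|\rho_b-c_b\chi\|\le CD^{-\kappa-1}\|\nu\| ,
$$

where $C$ depends only on $\chi$ and $\kappa$. The second bound holds because the gradient of $\zeta\mapsto\nu((b+\zeta)/D)$ is at most $\|\nu\|/D$.

For any maps $\psi_b$ satisfying (11),

$$
\sum_b(\psi_b)_*\rho_b=\sum_b(\psi_b)_*(\rho_b-c_b\chi)+\sum_bc_b\big((\psi_b)_*\chi-\chi\big).
$$

Each sum has $(4D+1)^\kappa$ terms. The left side therefore belongs to $\mathcal X$ and satisfies

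$$
\Big\|\sum_b(\psi_b)_*\rho_b\Big\|\le\frac{C'}{D}\|\nu\|,\qquad C'=5^\kappa(2C+1).\tag{12}
$$

*Step 4: The measure.* Give $\mathcal X^{N-1}$ the maximum norm. For $\boldsymbol\nu=(\nu_2,\dots,\nu_N)$ in this space, form $\rho_{(j,b)}$ from $\nu_j$ as in Step 3. Put $\rho_*=\chi$ and

$$
\mu=\sum_\iota\big[(\gamma_\iota)_*\rho_\iota-(\gamma'_\iota)_*\rho_\iota\big].
$$

By (10), $(\pi_1)_*\mu=0$. For $i\ge2$,

$$
(\pi_i)_*\mu=\nu_i+(\mathcal L\boldsymbol\nu)_i+\omega_i .
$$

Here $\omega_i\in\mathcal X$ is the contribution of the label $*$, and $\|\omega_i\|\le2/D$ by (11). The term $(\mathcal L\boldsymbol\nu)_i$ is a signed sum of at most $2N$ expressions of the form (12). Hence the linear operator $\mathcal L$ has norm at most $2NC'/D$, which is at most $1/2$ for large $D$.

Take $\boldsymbol\nu=-(I+\mathcal L)^{-1}\boldsymbol\omega$. Then every $(\pi_j)_*\mu$ vanishes, and $\|\boldsymbol\nu\|\le4/D$. For large $D$,

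$$
|\mu|(K)\le2+2\sum_j\int|\nu_j|\le2+8N4^\kappa/D\le3 .
$$

Finally $\int h_0^{[1]}d\mu=1$, so $\int h^{[1]}d\mu\ge3/4$ by (11). Thus $E(h)\ge1/4$. ∎

***2) Proof of Proposition 2(b):*** We apply the classical count of Taylor coefficients (see [10]) to the double points of $\pi_1$. The case $N=1$ is covered by (a). Otherwise enlarge $I_1$ to size $\max\{r_1,d\}$, so that $\kappa:=2d-r_1>r_2$.

Use only the boxes $V_*,V'_*$, and prescribe only $\pi_1$, as in Step 1. For $h$ in a nonempty $C^\infty$-open set $\mathcal O_0$, this gives smooth embeddings $\gamma,\gamma'$ as in (10), depending continuously on $h$.

Let $\mathcal J(h,\zeta)$ be the span of the order-$s$ jets at $\zeta$ of all functions $G\circ\pi_j\circ\gamma$ and $G\circ\pi_j\circ\gamma'$, with $j\ge2$ and $G$ smooth. Monomials $G$ of degree at most $s$ already span it. For $s=2N\kappa$,

$$
\dim\mathcal J\le2N\binom{s+\kappa-1}{\kappa-1}<\binom{s+\kappa}{\kappa},
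$$

so $\mathcal J$ is a proper subspace of the jet space. Choose $(h_1,\zeta_1)\in\mathcal O_0\times\operatorname{int}Q$ maximizing its dimension. The dimension is then constant nearby.

Changing $h^{[1]}$ inside $V_*$ affects none of $\gamma,\gamma',\mathcal J$. We may therefore assume that the jet of

$$
\Delta=h^{[1]}\circ\gamma-h^{[1]}\circ\gamma'
$$

at $\zeta_1$ lies outside $\mathcal J$ when $h=h_1$. By constancy of the dimension, this persists for $h$ near $h_1$.

For such $h$, project the jet of $\Delta$ orthogonally onto $\mathcal J(h,\zeta)^\perp$. Pairing jets with this projection defines a linear differential operator $\mathcal P$ with smooth coefficients near $\zeta_1$. It annihilates all the functions defining $\mathcal J$, and $\mathcal P\Delta>0$ near $\zeta_1$.

Let $\chi_1\ge0$ be a nonzero smooth bump supported there, and let $\rho=\mathcal P^*\chi_1$, where $\mathcal P^*$ is the formal adjoint. Then $\mu=\gamma_*\rho-\gamma'_*\rho$ satisfies (9). ∎

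### D. Stability Proof

***1) Proof of Proposition 3:*** Below, $C$ denotes constants independent of the networks.

*Step 1: Approximation.* Take a sensor as in Lemma 1. On $K\times[0,\tau]$, consider the maps $(w,s)\mapsto(\pi_j(w),s)$. Their chains have constant $s$, so they also satisfy the conclusion of Lemma 1. By Lemma 2,

$$
U(w,s)=G_1(\pi_1(w),s)+G_2(\pi_2(w),s)
$$

with continuous $G_j$.

Give the neuron centered at $c$ the weight $(\delta/\sqrt{2\pi})^{r_j}G_j(c,s)$. For $y\in\pi_j(K)$, the coefficients

$$
(\delta/\sqrt{2\pi})^{r_j}\exp(-\|y-c\|^2/2\delta^2)
$$

form a Riemann sum of mesh $\delta$ for the standard Gaussian density. They sum to $1+O(\delta)$, and their sum against $\|y-c\|/\delta$ is bounded. These weights therefore approximate $U$ uniformly, with error at most

$$
\varepsilon_\delta=C\big(\operatorname{mod}(\delta)+\delta\big),
$$

where $\operatorname{mod}$ is the larger of the moduli of continuity of $G_1,G_2$ on their cubes times $[0,\tau]$. Thus $\varepsilon_\delta\to0$. For analytic data, Lemma 3 and (F4) give $\varepsilon_\delta\le C\delta^\theta$ for some $\theta\in(0,1]$.

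*Step 2: Training.* For fixed $\delta$, the scalar functions on $K$ realized by the two networks form a finite-dimensional space, whose unit ball is equicontinuous. Once the record is dense enough, the supremum of any such function on $K$ is at most twice its maximum on the record.

Fix $s$ and an output component. On the record, both the trained fit and the approximant of Step 1 are within $\varepsilon_\delta$ of the target. They therefore differ by at most $4\varepsilon_\delta$ on $K$. Hence, along every orbit,

$$
\|\bar\Phi(t)-\Phi(t)\|\le\varepsilon:=5\sqrt{12}\,\varepsilon_\delta\qquad(t\ge0).
$$

*Step 3: Error dynamics.* Both $z$ and the controller (4) are smooth functions of $(e_x,e_v,R,\Omega)$, the reference data and $\Phi$ wherever $F_d\times b_{1d}\ne0$. For small $\|z\|$, Assumption 2 confines these arguments to a compact subset of that region. In particular $\Omega$ is bounded, because $\Omega_c$ does not depend on $\Omega$.

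For small $\varepsilon$, replacing $\Phi$ by $\bar\Phi$ thus changes $(f,M)$ by $O(\varepsilon)$. By the chain rule it changes $\dot z$ by $O(\varepsilon)$.

Under the ideal controller, and with attitude error below $90^\circ$, we have $\|fRe_3+F_d\|\le\|F_d\|\,\|e_R\|$ and $\dot e_R=(I+O(\|e_R\|))e_\Omega$ [12]. The implemented loop therefore obeys

$$
\begin{aligned}
\dot e_x&=e_v, &\dot e_v&=-k_pe_x-k_de_v+O(\|e_R\|+\varepsilon),\\
\dot e_R&=e_\Omega+O(\|e_R\|\|e_\Omega\|+\varepsilon), &\dot e_\Omega&=-k_Re_R-k_\Omega e_\Omega+O(\varepsilon).
\end{aligned}
$$

*Step 4: Lyapunov function.* Put $z_x=(e_x,e_v)$ and $z_R=(e_R,e_\Omega)$. The two linear parts above are Hurwitz. Let $P_x,P_R$ solve their Lyapunov equations with right side $-I$, and put

$$
\mathcal V=z_x^\top P_xz_x+\Lambda\,z_R^\top P_Rz_R .
$$

Then

$$
\dot{\mathcal V}\le-\|z_x\|^2+C\|z_x\|\|z_R\|-\Lambda\|z_R\|^2(1-C\|z_R\|)+C(1+\Lambda)\varepsilon\|z\| .
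$$

Fix $\Lambda$ large. On a fixed small ball around $z=0$ this gives

$$
\dot{\mathcal V}\le-2\beta\mathcal V+C\varepsilon\sqrt{\mathcal V}
$$

for some $\beta>0$. Consequently $\|z(t)\|\le\alpha\|z(0)\|e^{-\beta t}+C\varepsilon$ while the solution stays in that ball.

For small $\mathfrak d$ and $\varepsilon$, this bound prevents exit, so the solution exists for all time. The attitude error stays below $90^\circ$ because $\|e_R\|<1$ throughout.

Choosing $\delta$ with $C\varepsilon\le\epsilon$ proves (3). For analytic data one can take $\delta$ of order $\epsilon^{1/\theta}$, which gives $A=2r_1/\theta$. ∎

***2) Proof of Proposition 4:*** Let $\bar G_j$ be the average of $G_j(\cdot,s)$ over $0\le s\le\tau$. Integrating (7) over one sampling interval gives

$$
\tau\Big(h^{[1]}(w_k)-\sum_j\bar G_j(\pi_j(w_k))\Big)=\big[\dot e+k_de\big]_{k\tau}^{(k+1)\tau}+k_p\int_{k\tau}^{(k+1)\tau}e\,dt .
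$$

Since $K$ has no isolated points, every tail of the orbit is dense. By Proposition 2(a), the absolute value of the left side has limit superior at least $\tau/4$. That of the right side is at most $(2+2k_d+k_p\tau)\limsup_{t\to\infty}\max\{|e|,|\dot e|\}$. ∎
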